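# Guaranteed Completion of Missing Rows under Linear Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

Nuclear norm minimization cannot recover a row in which nothing is observed. Li et al. (CVPR 2019) proposed minimizing the nuclear norm of a linearly transformed matrix instead, and reported good inpainting of missing rows with a difference filter. We ask whether a filter can make this recovery exact, and from how many rows. For separable filters, including theirs, the program reduces to linear interpolation. We then assume that the filtered matrix is $n\times n$, of rank $r$, with random singular vectors. Filters of height two fall into two explicit classes, which need $\Theta(\sqrt{n(r+\log n)})$ and $\Theta(n)$ rows respectively. In contrast, one fixed filter of height three with four taps needs only $O((r+\log n)\log^{12}n)$ rows, which matches the degrees of freedom up to logarithms. As a by-product, we find the order of the threshold for nuclear norm blind deconvolution with many short channels.

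## 1. Introduction

Low-rank matrix completion by nuclear norm minimization (NNM) is exact when enough scattered entries are observed [5]. It fails when whole rows are lost, because it fills them with zeros.

Li, He, Yuan, Sun and Zhao [8] introduced matrix completion under multiple linear transformations (MCMT), which minimizes $\sum_i\|\mathcal Q_i(X)\|_*$. Missing rows and columns are one of its main motivations, and they occur in four of the five missing patterns tested there. Those experiments use a single filter with taps $\left[\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right]$. However, the error bounds of [8] assume a dual certificate, and none is constructed.

This leaves a basic question: *which filters recover whole missing rows exactly, and how many rows must be seen?* The answer depends sharply on the taps. Our contributions are as follows.

- We solve the program in closed form for separable filters. With the filter of [8], it performs piecewise linear interpolation.
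- We determine, up to constants, the number of rows needed by every filter of height two whose rows have no common spectral zero. None of them beats $\sqrt{nr}$.
- We give a filter of height three that recovers all missing rows from $r\,\mathrm{polylog}(n)$ observed ones.

### 1.1. Related works

We first review nuclear norms of transformed data. Since [8], recovery guarantees have been stated for nuclear norms of gradients [15] and of other convolutions [12]. They concern independently sampled entries. Whole missing slices have been treated by Hankel embedding [17], by a graph Fourier transform across a family of matrices [14], and by the convolution nuclear norm [9]. The last allows arbitrary patterns, but its guarantee requires most entries to be observed. Here the transformation is one fixed local filter, and almost all rows may be missing.

Next, we review blind deconvolution, to which our problem is related in Section 2.2. Short channels can be identified algebraically [10, 16]. The nuclear norm relaxation was proposed in [13] and studied further in [11], with numerical evidence of its success. The exact recovery theorems of [2, 3, 4] rely on random subspaces or random modulation in the measurement operator. Our operator is deterministic, and we know of no earlier threshold for it.

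The certificate criterion and the random model come from Candès and Recht [5]. Studying a matrix through differences along its diagonals is the displacement idea of Kailath, Kung and Morf [6]. The injectivity step in Part B of the supplementary material is the subspace argument of [10].

## 2. Preliminaries

### 2.1. Notation

We write $X(i)$ for the $i$-th row of $X$, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The cyclic shift $S\in\mathbb R^{n\times n}$ satisfies $(SX)(i)=X(i-1)$, so $(xS)(j)=x(j+1)$ for a row vector $x$. Integrals are over the unit circle with total mass one. The *gaps* of a set of integers are the differences of its consecutive elements. Positive constants $c,C$ depend at most on the filter.

### 2.2. Completion of missing rows under a filter

A *filter of height $d+1$* is given by fixed real polynomials $h_0,\dots,h_d$. It acts on a matrix with rows $1-d,\dots,n$ and $n$ columns by

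$$\mathcal Q(X)(i)=\sum_{s=0}^dX(i-s)\,h_s(S),\qquad 1\le i\le n .$$

It is *separable* if all $h_s$ are scalar multiples of one polynomial. If the rows of $M$ in a set $R$ are observed, noiseless MCMT is

$$\min_X\|\mathcal Q(X)\|_*\quad\text{s.t.}\quad X(i)=M(i),\ \ i\in R.\tag{1}$$

We say that (1) *succeeds* if $M$ is its unique solution. Missing columns are handled by transposition.

**Assumption 1.** *The $h_s$ have no common zero on the unit circle, so that $\mathcal Q$ is onto. The matrix $M$ satisfies $\mathcal Q(M)=Y=U\Sigma V^\top$, where $U,V$ are independent, uniformly distributed $n\times r$ matrices with orthonormal columns, and $\Sigma$ is positive diagonal.*

No argument below depends on $\Sigma$ or on the choice of the preimage $M$.

**Definition 1** (Row complexity). *Under Assumption 1, $\nu_{\mathcal Q}(n,r)$ is the least size of a fixed set of rows for which (1) succeeds with probability at least $1-1/n$.*

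The linear space $\{X:\mathcal Q(X)=FV^\top\text{ for some }F\}$ has dimension $n(r+d)$. Thus fewer than $r+d$ rows never determine $M$ among the matrices of filtered rank at most $r$.

**Comparison with blind deconvolution.** Let $\mathcal Q(X)(i)=X(i)-X(i-1)S$, $n=KL$ and $R=\{0,L,\dots,n\}$. The data are $M(0)$ and

$$M(\beta L)-M(\beta L-L)S^L=\sum_{t=0}^{L-1}Y(\beta L-t)S^t,\qquad \beta=1,\dots,K.\tag{2}$$

These are the outputs of $K$ receivers that hear $r$ unknown sources, the columns of $V$, through unknown channels with $L$ taps. Program (1) is the nuclear norm relaxation of this problem.

### 2.3. Examples of $\mathcal Q$

**Example 1** (Roberts cross). The filter just considered has taps $\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$. Low filtered rank means that $M$ is Toeplitz-like [6]. For a generic initial row, $M$ itself has full rank.

**Example 2** (Two-slope filter). Composing differences along the slopes 1 and 2 gives

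$$\mathcal Q(X)(i)=X(i)-X(i-1)(S+S^2)+X(i-2)S^3,\qquad\text{with taps }\begin{bmatrix}0&0&0&1\\0&-1&-1&0\\1&0&0&0\end{bmatrix}.\tag{3}$$

## 3. Identifiability

We treat separable filters first, then filters of height two, and finally the filter (3).

### 3.1. Separable filters

Here $M$ is arbitrary, and columns may be missing too. Let $\mathcal Q(X)=D_1XD_2^\top$ for any matrices $D_1,D_2$, and let the observed set be $R\times R'$. Let $E_1$ be a linear map that extends a vector given on $R$ to a vector $x$ with least $\|D_1x\|$. Define $E_2$ likewise from $R'$ and $D_2$.

**Proposition 1.** *Put $\hat X=E_1M_{R\times R'}E_2^\top$. A feasible $X$ minimizes $\|\mathcal Q(X)\|_*$ if and only if $\mathcal Q(X)=\mathcal Q(\hat X)$.*

*Proof.* Let $\Pi_1$ project onto the orthogonal complement of the columns of $D_1$ indexed outside $R$, and define $\Pi_2$ likewise. Least squares gives $D_1E_1(x|_R)=\Pi_1D_1x$. Hence $\mathcal Q(\hat X)=\Pi_1\mathcal Q(X)\Pi_2$ for every feasible $X$. Projections increase no singular value, so $\hat X$ is optimal. Equal nuclear norms force equal Frobenius norms, and then the projections fix $\mathcal Q(X)$. ∎

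For the filter of [8], read as a two-dimensional circular convolution, $D_1$ and $D_2$ are cyclic differences. The solutions are therefore the piecewise bilinear interpolant plus an arbitrary constant on each missing row and column. The rank of $\mathcal Q(M)$ plays no role.

### 3.2. Filters of height two

Write $\mathcal Q(X)(i)=X(i)p(S)-X(i-1)q(S)$.

**Definition 2** (Conservative filter). *The filter is conservative if $|p|=|q|$ on the unit circle and $\int(q/p)^k=0$ for all $k\ge1$.*

Equivalently, $q/p$ is a measure-preserving map of the circle to itself.

**Theorem 1** (Row complexity for height two). *Suppose Assumption 1 holds, $n\ge C$ and $1\le r\le cn$.*

*i) If the filter is conservative, $\{0,n\}\subset R$, and all gaps of $R$ are at most $c\sqrt{n/(r+\log n)}$, then (1) succeeds with probability at least $1-1/n$.*

*ii) If the filter is conservative and $|R|\le c\sqrt{n(r+\log n)}$, then (1) fails with probability greater than $1/n$. If moreover $|R|\le c\sqrt{nr}$, it succeeds with probability at most $2^{1-r}+1/n$.*

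*iii) If the filter is not conservative, then $\nu_{\mathcal Q}(n,r)\ge cn$.*

*Thus $\nu_{\mathcal Q}(n,r)\asymp\sqrt{n(r+\log n)}$ for conservative filters, and $\nu_{\mathcal Q}(n,r)\asymp n$ for the others.*

The proof is given in the supplementary material.

First, consider $2\times2$ taps. For a conservative filter, $q/p$ or $p/q$ is a real automorphism of the disc with mean zero, hence equals $\pm z$. So, up to scale, signs and reflection, the Roberts cross is the only $2\times2$ filter that works with $o(n)$ rows.

Second, the pattern in (i) is otherwise arbitrary. Its gap condition holds with high probability if rows $0,n$ are kept and the others are kept independently at rate $C\log n\sqrt{(r+\log n)/n}$. Equally spaced rows give the following.

**Corollary 1** (Blind deconvolution). *Under the hypotheses of Theorem 1 with $n=KL$, NNM recovers $Y$ from (2) with probability at least $1-1/n$ if $K\ge CL(r+\log n)$. It does not reach this probability if $K\le cL(r+\log n)$.*

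### 3.3. Extension to height three

The square-root barrier comes from an approximate symmetry. Delaying the sources and advancing the channels changes (2) only at the ends of each gap. With two slopes, a delay $k$ must be matched by $k$ in one direction and by $2k$ in the other. The chain $k,2k,4k,\dots$ exceeds the gap length after $O(\log n)$ steps, which leaves a margin of order $1/\log^2n$.

**Theorem 2** (Nearly optimal row complexity). *Let $\mathcal Q$ be the filter (3), and suppose Assumption 1 holds with $n\ge C$. Let $\{0,n\}\subset R\subset\{0,\dots,n\}$ have all gaps at most*

$$\frac{c\,n}{(r+\log n)\log^{12}n}.$$

*If rows $i-1$ and $i$ are observed for every $i\in R$, then (1) succeeds with probability at least $1-1/n$. In particular,*

$$\nu_{\mathcal Q}(n,r)\le C(r+\log n)\log^{12}n .$$

The proof is given in the supplementary material. For bounded $r$, polylogarithmically many rows suffice. By Theorem 1, three is the least height at which this can happen under Assumption 1.

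## 4. Conclusion

A local filter can make nuclear norm minimization recover whole missing rows exactly. Separable filters only interpolate, the best filters of height two need about $\sqrt{nr}$ rows, and a four-tap filter of height three needs about $r$. Theorems 1 and 2 concern noiseless data and random singular vectors, with each filter applied to the matrices that it makes low-rank. We have not optimized the logarithms in Theorem 2, and we do not know whether its adjacent pairs of rows are necessary.

## Supplementary material

Below, $\varepsilon$ is a small absolute constant, and $O(s)$ denotes a term of norm at most $Cs$ with $C$ independent of $\varepsilon$. The constant $c$ in each theorem is chosen after $\varepsilon$.

### A. Common tools

Let $\mathbb T=\{XV^\top+UN\}$ be the tangent space at $Y$.

**Lemma 1** (Dual certificate [5]). *Let $\mathcal Z$ be a space of matrices with $\mathbb T\cap\mathcal Z^\perp=\{0\}$. Suppose some $Z\in\mathcal Z$ satisfies*

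$$ZV=U,\qquad U^\top Z=V^\top,\qquad\|Z-UV^\top\|<1.\tag{4}$$

*Then $\|Y+W\|_*>\|Y\|_*$ for every nonzero $W\perp\mathcal Z$.*

*Proof.* Since $Z-UV^\top\in\mathbb T^\perp$, the subgradient inequality gives $\|Y+W\|_*-\|Y\|_*\ge(1-\|Z-UV^\top\|)\|\mathcal P_{\mathbb T^\perp}W\|_*>0$. ∎

For $r\le n/2$, Lipschitz functions of $U$ have sub-Gaussian concentration at scale $n^{-1/2}$ [7]. Adamczak's inequality [1, Theorem 2.3] therefore gives, for every linear map $\mathcal B$ on $\mathbb R^{n\times r}$,

$$\mathbb P\big(|\langle U,\mathcal BU\rangle-\tfrac1n\operatorname{tr}\mathcal B|>s\big)\le2\exp\Big(-c\min\Big\{\frac{n^2s^2}{\|\mathcal B\|_F^2},\frac{ns}{\|\mathcal B\|}\Big\}\Big).\tag{5}$$

We apply (5) to $m\times m$ matrices by testing on a net of $C^m$ pairs of unit vectors, treating real and imaginary parts separately.

**Blocks and slices.** Suppose $\{0,n\}\subset R$ and the largest gap is $\ell\le n/20$. Put $L=6\ell$ and $K=\lfloor n/(4\ell)\rfloor$, so that $4\ell\le n/K\le5\ell$. Let $i_\beta$ be the first element of $R$ that is at least $\beta n/K$. The blocks $(i_{\beta-1},i_\beta]$, $1\le\beta\le K$, partition $\{1,\dots,n\}$ and have lengths in $[L/2,L]$.

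Place each block in a window of slots $0,\dots,L-1$, flush left for odd $\beta$ and flush right for even $\beta$. Fill unused slots with zero rows. A matrix $W$ with $n$ rows thus becomes a matrix with $KL$ rows and the same nonzero singular values. Its *slice* $W_t$ consists of the $K$ rows in slot $t$. Parts B and D apply Lemma 1 in this padded space.

Write $u_t$ for the slices of $U$, and $ng_t$ for the number of blocks that use slot $t$. Both are zero outside the window. Inside it,

$$\mathbb E\,u_t^\top u_s=g_t1_{\{t=s\}}I,\qquad\frac1{3L}\le g_t\le\frac2L,\qquad\sum_tg_t=1.\tag{6}$$

Also $KL\le2n$.

Let $A$ be orthogonal, let $H$ vanish on the rows in $R$, and put $W(i)=H(i)-H(i-1)A$. Telescoping in each block gives

$$\sum_tW_tA^{-t}=0.\tag{7}$$

Equivalently, $W$ is orthogonal to every $Z$ with slices $Z_t=\Lambda A^t$, $\Lambda\in\mathbb R^{K\times n}$.

### B. Proof of Theorem 1(i)

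We need a Hardy-type inequality.

**Lemma 2.** *Let $E=(E_{k,l})_{|k|,|l|\le4L}$ be a symmetric block matrix whose zeroth block row vanishes. Put $\nabla_{k,l}=E_{k+1,l+1}-E_{k,l}$ for $-4L\le k,l<4L$. For $x$ supported on $|k|\le2L$,*

$$|x^\top Ex|\le C\|\nabla\|\sum_k|k|\,\|x_k\|^2 .$$

*Proof.* Split the nonzero indices $|k|\le2L$ into dyadic intervals $\pm[2^a,2^{a+1})$. Take intervals $I,I'$ of levels $a\le a'$. For $k>0$ we have $E_{k,l}=\sum_{j=1}^k\nabla_{k-j,l-j}$, and for $k<0$ we have $E_{k,l}=-\sum_{j=0}^{|k|-1}\nabla_{k+j,l+j}$. So $E_{I,I'}$ is a signed sum of at most $2^{a+1}$ submatrices of $\nabla$, each with some rows set to zero. Hence

$$|x_I^\top E_{I,I'}x_{I'}|\le2\|\nabla\|\,2^{-(a'-a)/2}\,(2^{a/2}\|x_I\|)(2^{a'/2}\|x_{I'}\|).$$

Summing over $I,I'$ by the Schur test proves the claim. ∎

The polynomial $p$ has no zero on the circle. After replacing $X$ by $Xp(S)$, the filter is $X(i)-X(i-1)A$, where $A=q(S)p(S)^{-1}$ is orthogonal. A nonzero $H$ with $H(0)=0$ has $\mathcal Q(H)\ne0$. By (7), it suffices to verify Lemma 1 for $\mathcal Z=\{Z:Z_t=\Lambda A^t\}$.

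**Step 1: random estimates.** Put $\delta=\varepsilon/L$. The gap condition makes $n\delta^2/(r+\log n)$ as large a constant as we wish. Define

$$V_k=A^kV,\quad\mathbf U=[u_0,\dots,u_{L-1}],\quad\mathbf V=[V_0,\dots,V_{L-1}],\quad G=\mathbf U^\top\mathbf U,\quad J=(\mathbf V^\top\mathbf V)^{-1},$$

and $\gamma_m=\sum_t(GJ)_{t,t+m}$, where subscripts refer to $r\times r$ blocks. We claim that, with probability at least $1-1/n$,

$$\|V^\top V_k\|\le\delta\ \ (0<|k|\le9L),\qquad\|G-\operatorname{diag}(g_tI)\|\le\delta,\qquad\|\gamma_m\|\le3\delta\ \ (0<|m|<L).\tag{8}$$

For the first bound, $q/p$ is analytic and nonzero near the circle. So the $j$-th Fourier coefficient of $(q/p)^k$ is at most $C^{|k|}e^{-c|j|}$, and the zeroth vanishes. As $n^{-1}\operatorname{tr}A^k$ is the sum of the coefficients with $n\mid j$, we get $|\operatorname{tr}A^k|\le1$. Now use (5) with $\|\mathcal B\|=1$ and $\|\mathcal B\|_F^2=n$.

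For the second, $\|\mathcal B\|\le1$ and $\|\mathcal B\|_F^2\le K$. The exponent in (5) is at least $cLn\delta^2$, which pays for a net of size $C^{Lr}$.

For the third, condition on $V$ satisfying the first bound. By the Neumann series, every block of $J-I$ has norm at most $2\delta$, so $\|\mathbb E\gamma_m\|\le2\delta$. For unit vectors $x,y$ and coordinate vectors $\iota_t$,

$$x^\top\gamma_my=\operatorname{tr}(\mathbf UF\mathbf U^\top),\qquad F=J\sum_t(\iota_{t+m}\otimes y)(\iota_t\otimes x)^\top .$$

Here $\|F\|\le2$ and $\operatorname{rank}F\le L$. Thus (5) applies with $\|\mathcal B\|\le2$ and $\|\mathcal B\|_F^2\le4KL\le8n$. This proves (8).

The rest is deterministic. By (8), the Gram matrix of $\mathbf W=[V_k]_{-4L\le k\le5L}$ is $I+O(\varepsilon)$, and $\frac1{4L}I\preceq G\preceq\frac3LI$.

**Step 2: injectivity.** Suppose $W=XV^\top+UN$ satisfies (7), that is,

$$\sum_tX_tV_t^\top+\sum_tu_tNA^{-t}=0 .$$

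Since $\mathbf U$ has full column rank, the columns of $A^tN^\top$ lie in the range of $\mathbf V$ for every $0\le t<L$. Taking $t=0$ and $t=L-1$ puts the columns of $N^\top$ in the spans of both $V_0,\dots,V_{L-1}$ and $V_{1-L},\dots,V_0$. By linear independence they lie in the range of $V$. Hence $W=X'V^\top$ with $\sum_tX'_tV_t^\top=0$, and $W=0$.

**Step 3: the equalities in (4).** Let

$$\mathcal O=\{-L<j<0\}\cup\{L\le j<2L-1\},\qquad\mathbf V'=[V_j]_{j\in\mathcal O},\qquad\Theta=\mathbf V'^\top\mathbf VJ.$$

The blocks of $\Theta$ have norm at most $2\delta$. Given $r\times r$ matrices $e_m$, $0<|m|<L$, and $e_m=0$ otherwise, put $B_{t,j}=e_{j-t}/|j-t|$ for $0\le t<L$ and $j\in\mathcal O$. Exactly $|m|$ such pairs have $j-t=m$, so $\sum_tB_{t,t+m}=e_m$. Define

$$\Lambda=\mathbf UJ\mathbf V^\top+\mathbf UG^{-1}B(\mathbf V'^\top-\Theta\mathbf V^\top),\qquad Z_t=\Lambda A^t .$$

Then $\Lambda\mathbf V=\mathbf U$, which says $ZV=U$. Since $V_j^\top A^t=V_{j-t}^\top$,

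$$U^\top Z=\sum_{|m|<L}\Big(\gamma_m+e_m-\sum_t(B\Theta)_{t,t+m}\Big)V_m^\top .$$

We have $\|\sum_t(B\Theta)_{t,t+m}\|\le2\delta\sum_k\|e_k\|\le4\varepsilon\max_k\|e_k\|$. By the contraction principle, some $e$ with $\|e_m\|\le6\delta$ cancels every coefficient with $m\ne0$. Then $U^\top Z=\kappa V^\top$ for some matrix $\kappa$, and $\kappa=U^\top ZV=I$.

**Step 4: the norm bound.** The scalar matrix $(1/|j-t|)_{t,j}$ consists of two sections of the Hilbert matrix, each of norm at most $\pi$. Thus $\|B\|\le C\delta$. Also $\|\mathbf UG^{-1}\|\le2\sqrt L$, and $\mathbf V'^\top-\Theta\mathbf V^\top=\mathbf V'^\top(I-\mathbf VJ\mathbf V^\top)$ has norm at most 2. Consequently

$$\Lambda\mathbf W=[\,0\ \ \mathbf U\ \ 0\,]+O(\varepsilon/\sqrt L),\qquad\Xi:=\mathbf W^\top\Lambda^\top\Lambda\mathbf W=\operatorname{diag}(g_kI)+O(\delta).\tag{9}$$

For $|k|,|l|\le4L$ put

$$\Gamma_{k,l}=V_k^\top(I-Z^\top Z)V_l=V^\top A^{l-k}V-\sum_{t=0}^{L-1}\Xi_{k+t,l+t},\qquad d_k=1-\sum_{t=0}^{L-1}g_{k+t}.$$

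By Step 3 the zeroth block row of $\Gamma$ vanishes, and $d_0=0$. Moreover,

$$\Gamma_{k+1,l+1}-\Gamma_{k,l}=\Xi_{k,l}-\Xi_{k+L,l+L},\qquad d_{k+1}-d_k=g_k-g_{k+L}.$$

By (9), Lemma 2 applies to $E=\Gamma-\operatorname{diag}(d_kI)$ with $\|\nabla\|\le C\varepsilon/L$. By (6), $d_k\ge|k|/(6L)$ for $|k|\le2L$. So every $y=\sum_{|k|\le2L}V_kx_k$ satisfies

$$\|y\|^2-\|Zy\|^2=x^\top\Gamma x\ge\frac{1/6-C\varepsilon}{L}\sum_k|k|\,\|x_k\|^2 .$$

This is positive unless $y$ lies in the range of $V$. The row space of $Z-UV^\top=Z(I-VV^\top)$ consists of vectors $y$ of this form that are orthogonal to $V$. Hence $\|Z-UV^\top\|<1$. ∎

### C. Proof of Theorem 1(ii) and (iii)

If $M$ is a minimizer, there is a $Z\in\mathbb R^{n\times n}$ with $\|Z\|\le1$, $ZV=U$ and $U^\top Z=V^\top$ that is orthogonal to $\mathcal Q(H)$ whenever $H$ vanishes on $R$. Take $H$ supported on one missing row $i$ with $0<i<n$. This gives $Z(i)p(S)^\top=Z(i+1)q(S)^\top$. Thus

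$$(I-P)\big(SZp(S)^\top-Zq(S)^\top\big)=0,\tag{10}$$

where $P$ projects onto the coordinates in $\{1\}\cup(R+1)$. Let $u,v$ be the first columns of $U,V$.

**Part (ii).** With $A$ as in Part B, (10) shows that $ZA^\top Vx$ and $SUx$ agree outside these coordinates, for every $x$. The first vector is no longer than the second, so $\|PZA^\top Vx\|\le\|PSUx\|$. Multiplying their difference by $U^\top$ gives

$$\|V^\top A^\top V-U^\top SU\|\le2\|PU\|\,\|PSU\|.\tag{11}$$

For $m\ge|R|+1$, (5) bounds the right side by $C(m+r)/n$ with probability at least $1-4e^{-m}$. Let $m$ be the assumed bound on $|R|$ plus one. Since $r\le cn$, the right side is then at most $\theta\sqrt{(r+\log n)/n}$ in the first claim and $\theta\sqrt{r/n}$ in the second, with $\theta$ as small as we wish. We now condition on $V$ and bound the left side from below.

Let $r\ge2$. Except with probability $2e^{-cn}$, the component of $Su$ orthogonal to $u$ has length at least $1/2$. Given $u$, the last $r-1$ entries of $U^\top Su$ are coordinates of a uniform point on a sphere of that radius in $\mathbb R^{n-1}$. Their joint density is at most $(Cn)^{(r-1)/2}$. So they lie in a given ball of radius $2\theta\sqrt{r/n}$ with probability at most $(C\theta)^{r-1}\le2^{1-r}$. This proves the second claim, which is trivial for $r=1$. It also proves the first when $r\ge\log n$.

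Let $r<\log n$, and write $u=\xi/\|\xi\|$ with $\xi$ standard Gaussian. Given the odd-indexed coordinates, $\xi^\top S\xi$ is Gaussian. With probability at least $1/2$, its variance is at least $n/2$ and its mean is at most $\sqrt n$ in modulus. Also $\|\xi\|^2\le2n$ except with probability $e^{-cn}$. Hence, for small $\theta$ and large $n$, each of the events $\pm u^\top Su>2\theta\sqrt{\log n/n}$ has probability at least $n^{-1/2}$. Choose the sign opposite to that of $v^\top A^\top v$. Then (11) fails with probability at least $n^{-1/2}-4e^{-m}>1/n$.

**Part (iii).** Suppose that along a sequence $n\to\infty$, with any ranks, $|R|=o(n)$ and $M$ is a minimizer with probability at least $1/2$. We show that the filter is conservative. Limits below are in probability, on the event that $Z$ exists.

Put $\zeta_k=u^\top S^kZ$, so that $\zeta_0=v^\top$ and $\|\zeta_k\|\le1$. Since $\mathbb E\|u^\top S^kP\|^2\le(|R|+1)/n$, (10) gives

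$$\|\zeta_{k+1}p(S^\top)-\zeta_kq(S^\top)\|\to0\qquad\text{for each fixed }k.\tag{12}$$

For continuous $f$ on the circle, $v^\top f(S^\top)v\to\int f$ by (5). Apply (12) with $k=0$ to the vector $f(S^\top)v$. This yields $|\int qf|^2\le\int|pf|^2$. The choice $f=\bar q/(|p|^2+s)$ gives $\int|q|^2/(|p|^2+s)\le1$ for all $s>0$, so $\int|q/p|^2\le1$. The case $k=-1$ gives $\int|p/q|^2\le1$ in the same way.

Since $x+1/x\ge2$ with equality only at $x=1$, we get $|p|=|q|$ on the circle. Neither polynomial vanishes there, so (12) implies $\zeta_k=v^\top(A^\top)^k+o(1)$. Therefore, for $k\ge1$,

$$\int(q/p)^k=\lim\zeta_kv=\lim u^\top S^ku=0.\qquad∎$$

### D. Proof of Theorem 2

Let $H\ne0$ vanish on the observed rows. Then $\mathcal Q(H)\neq0$, because $H(-1)=H(0)=0$. The matrix $H'(i)=H(i)-H(i-1)S^2$ vanishes on $R$, and $\mathcal Q(H)(i)=H'(i)-H'(i-1)S$. The same holds with $S$ and $S^2$ exchanged. By (7), it suffices to verify Lemma 1 for

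$$\mathcal Z=\{Z:Z_t=\Lambda_1S^t+\Lambda_2S^{2t}\}.$$

Put $\lambda=\log n$ and $\eta=\varepsilon\lambda^{-6}$. The gap condition gives $8L<n$, and it makes $n\eta^2/(L(r+\log n))$ as large a constant as we wish.

**Step 1: norms.** For a sequence of matrices $e=(e_k)$ supported in $|k|\le10L$, put

$$e(z)=\sum_ke_kz^k,\qquad\|e\|_\infty=\max_{|z|=1}\|e(z)\|,\qquad\|e\|_\sharp=\max_{I\text{ interval}}\|1_Ie\|_\infty .$$

The $L^1$ bound for the Dirichlet kernel gives $\|e\|_\infty\le\|e\|_\sharp\le C\lambda\|e\|_\infty$. Neither norm increases under $e\mapsto(e_{-k})_k$ or $e\mapsto(e_{2k})_k$. Every section of the block Toeplitz matrix $(e_{t-k})$ has norm at most $\|e\|_\infty$.

We identify $X\in\mathbb R^{KL\times r}$ with its sequence of slices. We write $*$ for convolution, $\mathbf 1$ for its unit, and $\pi$ for restriction to $0\le t<L$. For $N\in\mathbb R^{r\times n}$, let $\|N\|_S$ be the spectral norm of the vertical stack of $NS^k$, $|k|<2L$, and put $f\cdot N=\sum_kf_kNS^k$. If $f$ is supported in $|k|<2L$, the Toeplitz bound gives

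$$\|f\cdot N\|_S\le2\|f\|_\infty\|N\|_S .\tag{13}$$

Error terms are measured in $\|\cdot\|_\infty$ for sequences and in $\|\cdot\|_S$ for $r\times n$ matrices.

**Step 2: random estimates.** Let $\rho_k=V^\top S^kV$ for $|k|\le4L$, and zero otherwise. With probability at least $1-1/n$,

$$\|\rho-\mathbf 1\|_\infty\le\eta,\qquad\max_{|z|=|w|=1}\Big\|u(z)^\top u(w)-\sum_tg_t(zw)^tI\Big\|\le\eta .\tag{14}$$

Indeed, for fixed $z,w$ both expressions are centered. In (5) they have $\|\mathcal B\|\le8L$ and $\|\mathcal B\|_F^2\le8Ln$, so the exponent is at least $cn\eta^2/L$. By Bernstein's inequality for trigonometric polynomials, a grid of $CL$ points in each variable suffices. From (14), $\|U\|_\infty^2\le1+\eta$ and $\|V^\top\|_S^2\le1+\eta$.

**Step 3: a family in $\mathcal Z$.** Define $Z=Z(X,N)\in\mathcal Z$ by

$$Z_t=\sum_{|k|<L}\big(X_{t-k}V^\top S^k+u_{t-k}NS^{2k}\big).$$

The Toeplitz bound gives $\|Z\|\le2(\|X\|_\infty+\|N\|_S)$. Define three sequences supported in $|k|<L$:

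$$(\sigma N)_k=NS^{2k}V,\qquad(\tau X)_k=\sum_tu_t^\top X_{t-k},\qquad\varphi_k=\sum_tg_t1_{\{0\le t-k<L\}} .$$

Direct multiplication gives

$$ZV=\pi(X*\rho)+\pi(U*\sigma N),\qquad U^\top Z=(\tau X)\cdot V^\top+\sum_k(\tau U)_kNS^{2k}.\tag{15}$$

For $r\times r$ sequences $e,f$ supported in $|k|<L$, we claim

$$\|\tau U-\mathbf 1\|_\infty\le\eta,\qquad\|\tau X\|_\sharp\le C\lambda\|X\|_\infty,\qquad\|\sigma N\|_\sharp\le C\lambda\|N\|_S,\tag{16}$$

$$\sigma(f\cdot V^\top)=(f_{-2k})_k+O(\lambda\eta\|f\|_\infty),\qquad\tau\pi(U*e)=(\varphi_ke_{-k})_k+O(\lambda\eta\|e\|_\infty).\tag{17}$$

The first two bounds in (16) follow from $(\tau X)(z)=u(z)^\top X(1/z)$. For the third, let $m<4L$ and write

$$F_m(z):=\sum_{|k|<m}\Big(1-\frac{|k|}m\Big)z^kNS^kV=\frac1m\Big(\sum_{i=0}^{m-1}z^iNS^i\Big)\Big(\sum_{j=0}^{m-1}z^{-j}S^{-j}V\Big).$$

Its norm is at most $\|N\|_S\|V^\top\|_S$. The coefficients of $2F_{4L-2}-F_{2L-1}$ equal $NS^kV$ for $|k|<2L$. Passing to even indices and restricting to an interval proves the bound.

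The first estimate in (17) follows from $\sigma(f\cdot V^\top)_k=\sum_jf_j\rho_{j+2k}$ and (14). For the second,

$$\big(\tau\pi(U*e)\big)(z)=\int\Big(\sum_{t=0}^{L-1}(zw)^{-t}\Big)u(z)^\top u(w)\,e(w)\,dw .$$

Replacing $u(z)^\top u(w)$ by its mean produces the sequence $(\varphi_ke_{-k})_k$. By (14) and the Dirichlet kernel bound, this costs $O(\lambda\eta\|e\|_\infty)$.

**Step 4: solving the tangent equations.** We show that whenever $\|X^0\|_\infty+\|N^0\|_S\le1$, some $Z\in\mathcal Z$ satisfies

$$ZV=X^0,\qquad(U^\top Z-N^0)(I-VV^\top)=0,\qquad\|Z\|\le C\lambda^3.\tag{18}$$

Put $b_0=0$ and $b_k=(\tau X^0)_k-\varphi_k(\sigma N^0)_{-k}$ for $k\ne0$. The sequence $\varphi$ is an average of indicators of intervals. Hence $\|b\|_\sharp\le C\lambda$ by (16), and the map $(\Phi f)_k=\varphi_kf_{2k}$ does not increase $\|\cdot\|_\sharp$. Since $\Phi^jb=0$ once $2^j\ge L$, the sequences

$$f=\sum_{j\ge0}\Phi^jb,\qquad e_k=(\sigma N^0)_k-f_{-2k}$$

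have $\|f\|_\sharp+\|e\|_\sharp\le C\lambda^2$. The identity $f=b+\Phi f$ says that $f_k=(\tau X^0)_k-\varphi_ke_{-k}$ for $k\ne0$.

Let $X=X^0-\pi(U*e)$, $N=N^0-f\cdot V^\top$ and $Z=Z(X,N)$. Then $\|X\|_\infty\le C\lambda^3$ and $\|N\|_S\le C\lambda^2$, so $\|Z\|\le C\lambda^3$. By (13)–(16),

$$ZV-X^0=\pi\big(U*(\sigma N-e)\big)+O(\lambda^4\eta),\qquad U^\top Z-N^0=(\tau X-f)\cdot V^\top+O(\lambda^2\eta).$$

By (17), $\sigma N-e=O(\lambda^3\eta)$, and $\tau X-f=O(\lambda^3\eta)$ apart from its zeroth term. Thus, for some $r\times r$ matrix $\kappa$,

$$\|ZV-X^0\|_\infty+\|U^\top Z-N^0-\kappa V^\top\|_S\le C\lambda^4\eta\le\tfrac12 .$$

Repeating the construction on the residual and summing the geometric series proves (18).

Since $\mathcal P_{\mathbb T}Z=ZVV^\top+UU^\top Z(I-VV^\top)$, (18) shows that $\mathcal P_{\mathbb T}\mathcal Z=\mathbb T$. Hence $\mathbb T\cap\mathcal Z^\perp=\{0\}$.

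**Step 5: the certificate.** Let $Z^0=Z(U/2,V^\top/2)$. The slices of $Z^0-UV^\top$ are

$$\sum_{0<|k|<L}u_{t-k}\,\tfrac12\big(V^\top S^k+V^\top S^{2k}\big).$$

So $\|Z^0-UV^\top\|\le\|U\|_\infty\|\Psi\|\,\|V^\top\|_S$, where $\Psi$ has rows indexed by $0<|k|<L$, and row $k$ has the entry $1/2$ in columns $k$ and $2k$.

The matrix $\Psi\Psi^\top$ splits along the chains $k,2k,4k,\dots$ with $k$ odd. A chain has length $j\le1+\log_2L$. Its block is tridiagonal with entries $\frac14,\frac12,\frac14$, and has largest eigenvalue $\cos^2\frac{\pi}{2j+2}$. Therefore, for an absolute constant $c_0>0$,

$$\|Z^0-UV^\top\|\le(1+\eta)(1-c_0\lambda^{-2}).$$

Only indices $|k|<L$ contribute to $\pi(U*\,\cdot\,)$, so $\pi(U*\sigma V^\top)=\pi(U*(\rho_{2k})_k)$. Thus (13)–(16) give $Z^0V=U+O(\lambda\eta)$ and $U^\top Z^0=V^\top+O(\eta)$.

By (18), adding an element of $\mathcal Z$ of norm at most $C\lambda^4\eta=C\varepsilon\lambda^{-2}$ produces $Z$ with $ZV=U$ and $U^\top Z(I-VV^\top)=0$. These two equations imply $U^\top Z=V^\top$. Finally,

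$$\|Z-UV^\top\|\le1-(c_0-C\varepsilon)\lambda^{-2}<1$$

for small $\varepsilon$. Lemma 1 completes the proof. ∎
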